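# POLYNOMIAL SYSTEMS THAT COMPUTE FROM EVERY INITIAL STATE, AND THE EULER CHARACTERISTIC OF A SORTER

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the steady state realization problem for polynomial systems $\dot x=f(x,u)$, $y=h(x)$ whose output must approach the correct value from every initial state. The input is constant and ranges over an arbitrary given ball, and the solutions are ultimately bounded. The state space is $M\times\mathbf R^k$, with $M$ a given compact connected algebraic manifold and $k$ unrestricted. We show that every continuous semialgebraic function $F$ has an integer invariant $\nu(F)\ge0$ such that $F$ can be realized if and only if $2^{\nu(F)}$ divides the Euler characteristic of $M$. The functions realizable in Euclidean space are those with Zariski constructible graph. For sorting $n$ numbers $\nu=n-1$, and for the optimal value of a linear program over an $r$-dimensional polytope $\nu=r$. In these two cases the divisibility is necessary for real analytic systems as well. Finally, an analytic sorter whose equilibria are bounded, and nondegenerate away from ties, has at least $2^{n-1}$ equilibria for some input. This number is attained.

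## Introduction

In [1] Brockett showed that $\dot H=[H,[H,N]]$ sorts lists and solves linear programs from almost every initial state. The flow has $n!$ equilibria, of which one gives the sorted list. He asked what the intrinsic complexity of a smooth sorter might be. He also proposed a realization theory in which only the steady state response to constant inputs is prescribed, with the maximum and the sorted list as leading examples.

We take up these questions for systems which work from every initial state, and so never need to be reset. Some rigidity must be imposed on $f$. Every open set is the positivity set of a nonnegative $C^\infty$ function, so any continuous $F$ is the steady state response of a $C^\infty$ system in which $\dot y_i$ has the sign of $F_i(u)-y_i$. We consider polynomial systems, which can be built from integrators, adders and multipliers, and which include the double bracket equation.

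Our main result is that, for ultimately bounded systems on $M\times\mathbf R^k$ with a bounded range of inputs, there is just one obstruction to realizing a continuous semialgebraic function. A certain power of two, depending only on the function, must divide the Euler characteristic $\chi(M)$. For the sorter this power is $2^{n-1}$. Thus no such system on $\mathbf R^k$ finds the larger of two numbers. With $M$ the two-sphere one can sort two numbers but not three. With $M$ a circle one can compute every continuous semialgebraic function.

The closest realization theorem we know is that of Hemery and Fages [2], who show that the functions stabilized by polynomial reaction networks within a basin of attraction are the algebraic ones. Mis, Lassas and de Hoop [3] evaluate semialgebraic functions by means of piecewise polynomial networks and a prescribed initial state. The Euler characteristic enters neither result, although it is familiar in conditions for stabilizability [4].

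Our methods borrow from three parts of real algebraic geometry:

(i) The arithmetic of sums of signs of polynomials [5,6,7,8], which is the source of the powers of two. Lemma 8 is an analytic form of the congruence on fans in [5].

(ii) Continuous rational functions [9,10], whose extension formulas and sums of squares we adapt in proving lemma 2.

(iii) The elimination of inequalities by one extra variable, due to Motzkin and Pecker [11], of which lemma 6 is a refinement.

## Computing in the Steady State

Let $M$ be a compact connected nonsingular real algebraic set, possibly a point. By the Nash-Tognoli theorem [12] every closed connected smooth manifold has such a model. The state space is $X=M\times\mathbf R^k\subset\mathbf R^d$, with points $x=(\theta,z)$. The letter $U$ always denotes a closed ball about the origin in the input space $\mathbf R^m$.

Consider

$$\dot x=f(x,u)\quad;\quad y=h(x)\qquad(1)$$

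with $f$ tangent to $X$. We say that (1) *computes* $F:\mathbf R^m\to\mathbf R^p$ *on* $U$ if there is a compact set $K\subset X$ with the following property. For every constant $u\in U$ and every $x(0)\in X$, the solution exists for all $t\ge0$, eventually stays in $K$, and satisfies $y(t)\to F(u)$. Letting $h$ depend on $u$ would gain nothing, since we can append $\dot y=h(x,u)-y$.

We say that $F$ is *realizable over* $M$ if for every $U$ there are a $k$ and a polynomial system on $M\times\mathbf R^k$ which computes $F$ on $U$.

**Lemma 1:** Suppose that a real analytic system (1) computes $F$ on $U$. Then for $u\in U$ every equilibrium lies in $K$ and has output $F(u)$, and the total index of the zeros of $-f(\cdot,u)$ is $\chi(M)$. If the system is polynomial, $F$ is continuous and semialgebraic on $U$.

**Proof:** The claims about equilibria follow by considering constant solutions. Since all solutions enter $K$, there is a compact globally asymptotically stable set [13], and hence a proper smooth Lyapunov function [14]. A sublevel set is a compact manifold with boundary which is a deformation retract of $X$, and $-f$ points out of it. The Poincaré-Hopf theorem gives the index.

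Let $I\subset X\times U$ be the set on which all time derivatives of $y$ vanish. It contains all limit points of solutions. By analyticity $y$ is constant along a solution starting in $I$, so $h=F(u)$ on $I$. The graph of $F$ over $U$ is therefore the image both of $I$ and of the compact set $I\cap(K\times U)$. For a polynomial system $I$ is given by polynomial equations, so the graph is compact and semialgebraic. ∎

From now on $F$ is continuous and semialgebraic on $\mathbf R^m$.

**Theorem 1:** There is an integer $\nu(F)\ge0$ such that, for every $M$, the function $F$ is realizable over $M$ if and only if $2^{\nu(F)}$ divides $\chi(M)$. When it does, the systems can be chosen so that every solution converges to an equilibrium.

The proof occupies the next two sections.

## Equations for the Equilibria

We call a subset of $\mathbf R^d\times U$ *algebraic* if it is the zero set, within $\mathbf R^d\times U$, of a nonnegative polynomial. We call that polynomial an *equation* for the set. Decreasing chains of algebraic sets terminate, so we can argue by induction on them. A Boolean combination of algebraic sets is *constructible*. Its description may use $=$ and $\ne$, but not $>$.

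We will often use the Łojasiewicz inequality [12, section 2.6]. If $\alpha$ and $\beta$ are continuous semialgebraic functions on a closed semialgebraic set, and $\alpha$ vanishes wherever $\beta$ does, then for suitable $N$, $L$, $C$

$$|\alpha(x)|^N\le C(1+|x|^2)^L|\beta(x)|.\qquad(2)$$

On compact sets the same holds for continuous subanalytic functions [15].

We say that $E\subset\mathbf R^d\times U$ *determines* $F$ if $\{(x,u,F(u))\mid(x,u)\in E\}$ is constructible. A finite union of such sets determines $F$. A constructible set $E$ determines $F$ if $F(u)$ is a rational function of $(x,u)$ without poles on $E$. It also does so if a rational map without poles on $E$, leaving $u$ unchanged, takes it into a set which determines $F$.

The next lemma, proved in the appendix, says that the value of $F$ can be read off from such a set by a stable filter.

**Lemma 2:** Let $E\subset\mathbf R^d\times U$ be a compact algebraic set which determines $F$, with points $v=(x,u)$. Replace $U$ by any smaller ball, and $E$ by its part over that ball. Then there is a continuous map $\xi:E\to\mathbf R^l$ whose graph is algebraic and whose first $p$ components are $F(u)$. There is also a polynomial map $g$ such that

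$$\langle g(w,v),\ \xi(v)-w\rangle>0\quad;\quad v\in E,\ w\ne\xi(v).\qquad(3)$$

A *presentation* of $F$ over $U$ consists of a polynomial map $G:\mathbf R^d\times\mathbf R^m\to\mathbf R^d$ and a bounded open set $\Omega\subset\mathbf R^d$, for some $d$. We require that $G$ have no zeros on $\partial\Omega\times U$, and that its zero set $E$ in $\Omega\times U$ be algebraic and determine $F$. The *degree* of the presentation is the Brouwer degree of $G(\cdot,u)$ on $\Omega$, which is independent of $u$. The basic example is $\zeta^2-u$, with $\zeta$ complex and $u$ real. It presents $|u|=|\zeta|^2$ and has degree two.

Degrees multiply when equations are appended. Suppose that for all $(z,u)\in E$ the map $G'(\cdot,z,u)$ has its zeros in a fixed open ball and has degree $c$ there. Then $(G,G')$ has degree $c\deg G$. To see this, fix $u$, shrink $\Omega$ about the zeros of $G$, and perturb $G$ so that they become nondegenerate.

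**Lemma 3:** There is an integer $\kappa$ such that over every $U$ the function $F$ has a presentation of degree $2^\kappa$ whose zero set has finite nonempty fibers over $U$. The degrees of all presentations over $U$ form a subgroup of $\mathbf Z$.

**Proof:** The sets $\{y_i>F_i(u)\}$ and $\{y_i<F_i(u)\}$ are open and semialgebraic. Each is therefore a finite union of sets given by finitely many strict polynomial inequalities [12, section 2.7]. Using maxima and minima we obtain a function $\psi_i(y,u)$ which has the sign of $y_i-F_i(u)$ and is built from polynomials by linear combinations and absolute values.

List the expressions $e_1,\dots,e_\kappa$ whose absolute values are taken, innermost first. Replace each $|e_j|$ by $|\zeta_j|^2$, with $\zeta_j$ a new complex variable. This gives polynomials $\tilde\psi_i$ and $\tilde e_j$, where $\tilde e_j$ involves only $y,u,\zeta_1,\dots,\zeta_{j-1}$. Put

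$$G=(\tilde\psi_1,\dots,\tilde\psi_p,\ \zeta_1^2-\tilde e_1,\dots,\zeta_\kappa^2-\tilde e_\kappa).$$

Its zeros are given by $y=F(u)$ and $\zeta_j^2=e_j(y,u)$. They do not move when $\tilde\psi_i,\tilde e_j$ are deformed linearly to $\psi_i,e_j$. They remain bounded when these are in turn deformed linearly to $y_i-F_i(u)$ and $0$. Thus the degree on a large ball is $2^\kappa$.

Given two presentations, we may append equations $s=0$ in new variables until they have the same $d$. Consider the map $(\tau G_1+(1-\tau)G_2,\ \tau^2-\tau)$ on the union of $\Omega_1\times(\frac23,\frac43)$ and $\Omega_2\times(-\frac13,\frac13)$. It is a presentation of degree $\deg G_1-\deg G_2$. ∎

These subgroups decrease as $U$ grows, and all contain $2^\kappa$. Hence they equal $2^\nu\mathbf Z$, with one fixed $\nu$, for all large $U$. *We define $\nu(F)$ to be this $\nu$.*

**Lemma 4:** If a polynomial system on $M\times\mathbf R^k$ computes $F$ on $U$, then $F$ has a presentation over $U$ of degree $\chi(M)$.

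**Proof:** Let the polynomials $p_j$ generate the ideal of $M$. Take $G=\sum p_j\nabla p_j-\epsilon f$ on the product of a thin tube about $M$ and a large ball. If $\bar x$ is the point of $X$ nearest to $x$, then

$$\Big\langle\sum p_j\nabla p_j,\ x-\bar x\Big\rangle\ge c|x-\bar x|^2\quad;\quad\langle f,\ x-\bar x\rangle=O(|x-\bar x|^2)$$

with $c>0$. For small $\epsilon>0$, therefore, $G$ points away from $X$ off $X$, and it equals $-\epsilon f$ on $X$. Its zeros are the equilibria, on which $F=h$, and its degree is the total index of $-f$. Now use lemma 1. ∎

Let $\Pi_x$ be the orthogonal projection onto the tangent space of $X$. Since $M$ is nonsingular, $\Pi$ is a rational function without poles on $X$, so some positive multiple $\hat\Pi$ is polynomial. By the Weierstrass theorem, polynomial tangent fields then approximate continuous ones on compact sets.

**Lemma 5:** Suppose that $F$ has a presentation over $U$ of degree $\chi(M)$. Then for some $k$ and $R$ there is a polynomial vector field $V(x,u)$ on $X=M\times\mathbf R^k$ whose zero set in $X\times U$ determines $F$, and such that $\langle V,(0,z)\rangle<0$ for $|z|\ge R$ and $u\in U$.

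**Proof:** Append to $G$ two equations $s_1=s_2=0$ in new variables, and let $k$ be the resulting number of variables. Fix $\theta_0\in M$ and put

$$G_1=(\hat\Pi(\theta-\theta_0),\ G(z,u))\quad;\quad E_1=\{\theta_0\}\times E.$$

Choose a compact smooth domain $D\subset X$ such that the zeros of $G_1$ in $D\times U$ are exactly $E_1$ and lie over the interior of $D$. Because $E_1$ lies in $\{s_1=s_2=0\}$, we can do this so that $W=\{|z|\le R\}\setminus\operatorname{int}D$ is connected for large $R$.

The field $G_1(\cdot,0)$ has total index $\chi(M)$ in $D$. By the Poincaré-Hopf theorem, any field on $\{|z|\le R\}$ which equals $(0,z)$ on the boundary has the same total index. Since $W$ is connected, Hopf's extension theorem gives a nowhere vanishing continuous field on $W$ which equals $G_1(\cdot,0)$ on $\partial D$ and $(0,z)$ on $|z|=R$.

Let $V_0(x,u)$ be this field on $W$, and let it be $G_1(x,\lambda(x)u)$ on $D$. Here $\lambda:D\to[0,1]$ is continuous, vanishes on $\partial D$, and equals one near the projection of $E_1$. Then $V_0$ equals $G_1$ near $E_1$ and has no other zeros.

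Let $P$ be an equation for $E_1$. By (2) near $E_1$, and by compactness elsewhere, $P^N\le C|V_0|$. The field $(V_0-G_1)/P^N$ is continuous, being zero near $E_1$. Approximate it by a polynomial tangent field $G_2$, so closely that $V_1=G_1+P^NG_2$ satisfies $|V_1-V_0|\le\frac12|V_0|$. Then $\langle V_1,(0,z)\rangle>0$ on some collar $R_1\le|z|\le R$. Take $R_1<R_2<R$ and

$$V=-V_1-P^N(|z|/R_2)^{2L}(0,z).$$

For large $L$ the last term has norm at most $\frac14|V_0|$ on $|z|\le R_1$. On the collar it points inward. On $|z|\ge R$ it dominates, since by (2) $P$ is bounded below there by a multiple of a power of $|z|$. Thus the zero set of $V$ is $E_1$. ∎

## Making Every Solution Converge

The field $V$ has the right equilibria, but it may also have periodic or chaotic solutions. We will stop these on new hypersurfaces of equilibria, arranged so that any stopping place determines $F$. For this we need a single equation in a single unknown. It is supplied by the following lemma, proved in the appendix.

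**Lemma 6:** For every $U$ there is a polynomial $T(\rho,u)$, monic in the scalar variable $\rho$, which has a real root for each $u\in U$ and whose zero set in $\mathbf R\times U$ determines $F$.

A bounded solution which fails to converge must keep changing direction. We therefore let $\rho$ measure the direction of $V$.

**Lemma 7:** Let $V$ be as in lemma 5. There is a polynomial $S(x,u)$ such that the zero set of $S^2V$ in $X\times U$ is compact and determines $F$, and such that every solution of $\dot x=S^2V$ with $u\in U$ converges.

**Proof:** Recall that $X\subset\mathbf R^d$, and put $\eta=1/(4d)$. Divide $[0,2]$ into intervals of length $\eta/2$. The real roots of $T$ are bounded over $U$, so an affine change of $\rho$ puts them all inside any one of these intervals. Let $T^*$ be the product of such copies of $T$, one for each interval. Its zero set determines $F$ and its real roots lie in $[0,2]$. For each $u\in U$, a subinterval of $[0,2]$ free of roots has length at most $\eta$.

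Choose $\epsilon>0$ with $\epsilon R^2\le\eta$ and set

$$\rho_i=\frac{V_i^2}{|V|^2}+\epsilon|z|^2\quad;\quad S=|V|^{2L}\prod_{i=1}^dT^*(\rho_i,u),$$

where $V_i$ are the components of $V$ and $L$ clears the denominators. The zero set of $S^2V$ is the union of $\{V=0\}$ and the sets $\{V\ne0,\ T^*(\rho_i,u)=0\}$. It is bounded, and it determines $F$.

A nonconstant solution has the form $\gamma(s(t))$, where $\gamma$ is a solution of $\dot x=V$ and $s$ is increasing. The curve $\gamma$ eventually stays in $|z|\le R$. If $s$ is bounded, the solution converges.

If $s$ is unbounded, then $\gamma$ never meets $\{S=0\}$ in forward time, because an equilibrium cannot be reached in finite time. From some time on, each $\rho_i$ then stays in a subinterval of $[0,2]$ free of roots. Hence each $V_i^2/|V|^2$ varies by at most $2\eta=1/(2d)$. At that time one of these ratios is at least $1/d$, so it remains at least $1/(2d)$. The corresponding coordinate $x_i$ is monotone and bounded, and the remaining length of $\gamma$ is at most $\sqrt{2d}$ times its variation. Thus $\gamma$ converges. ∎

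**Proof of theorem 1:** Necessity is lemma 4. Suppose that $2^{\nu(F)}$ divides $\chi(M)$. Apply lemmas 5 and 7 on a ball larger than $U$, and apply lemma 2 to the set $E$ of equilibria of $S^2V$. We will drive the filter $\dot w=g$ by $x(t)$, and must first make sure that $w$ stays bounded.

Let $P$ be an equation for the graph of $\xi$, let $B=\max|\xi|$, and let $\mathcal K$ be a compact semialgebraic neighborhood of $E$ in $X\times U$. Put

$$\tilde g=g-\epsilon P^N(1+|w|^2)^Lw.$$

Choose $N$ by (2) so that $P^N\le C\langle g,\xi-w\rangle$ for $v\in E$ and $|w|\le B$. For $v\in\mathcal K$ and $|w|\ge B+1$, $P$ is bounded below by a multiple of a power of $|w|$. We can therefore choose $L$ so that, whatever $\epsilon>0$ is, $\langle\tilde g,w\rangle<0$ for $v\in\mathcal K$ and all large $|w|$. Finally choose $\epsilon$ so small that $\tilde g$ satisfies (3) for $|w|\le B$. It also satisfies (3) for $|w|\ge B$, where $\langle-w,\xi-w\rangle\ge0$.

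Let $\omega$ be a power of $1+|w|^2$ whose degree exceeds that of $\tilde g$, and consider

$$\dot x=S^2V\quad;\quad\dot w=\tilde g(w,x,u)/\omega\quad;\quad y=(w_1,\dots,w_p).$$

Solutions exist for all $t\ge0$, and $(x(t),u)$ tends to some $v_\infty\in E$. It eventually stays in $\mathcal K$, so $w$ is bounded. Then

$$\frac{d}{dt}|w-\xi(v_\infty)|^2=-\frac2\omega\big\langle\tilde g(w,v_\infty),\ \xi(v_\infty)-w\big\rangle+o(1),$$

and (3) forces $w\to\xi(v_\infty)$. Thus $y\to F(u)$, and all limits lie in one compact set. Multiplying both right-hand sides by $\omega$ makes the system polynomial and only reparametrizes these bounded solutions. ∎

## Euclidean State Space

When $M$ is a point, theorem 1 says that the realizable functions are those with $\nu=0$. They turn out to be exactly the static characteristics, in the sense of Angeli and Sontag [16], of globally stable polynomial systems.

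**Theorem 2:** For continuous semialgebraic $F$ the following are equivalent.

(a) $\nu(F)=0$.

(b) The graph $\Gamma$ of $F$ is a Boolean combination of algebraic subsets of $\mathbf R^m\times\mathbf R^p$.

(c) On every $U$, $F$ is computed by a polynomial system on some $\mathbf R^k$ which has a globally asymptotically stable equilibrium for each $u\in U$.

**Proof:** If (b) holds, the input ball itself determines $F$. Lemma 2 gives $\dot w=g(w,u)$, for which $|w-\xi(u)|^2$ is a strict Lyapunov function. This is (c), and (c) implies (a) by theorem 1.

Suppose that (a) holds and (b) fails. A minimal algebraic set $Y$ for which $Y\cap\Gamma$ is not constructible is irreducible, and both $Y\cap\Gamma$ and $Y\setminus\Gamma$ are Zariski dense in it. Both sets then have the dimension of $Y$, and so do their parts over a large ball $U$. Let a polynomial system (1) on $\mathbf R^k$ compute $F$ on $U$. Let $\mathbf F\subset\mathbf R$ be a countable field over which $f$, $h$ and the ideal of $Y$ are defined.

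By dimension there are points $(u_1,y_1)\in Y\cap\Gamma$ and $(u_2,y_2)\in Y\setminus\Gamma$ over $U$ which satisfy no polynomial equation over $\mathbf F$ except those holding on $Y$. Choose $a\in\mathbf R^k$ with entries algebraically independent over $\mathbf F(u_1,y_1,u_2,y_2)$. Some field automorphism of $\mathbf C$ fixes $\mathbf F(a)$ and takes $(u_1,y_1)$ to $(u_2,y_2)$.

The complex critical values of $f(\cdot,u_i)$ lie in a hypersurface defined over $\mathbf F(u_i)$, which does not contain $a$. Hence the equation

$$f(x,u_i)=\epsilon a$$

has finitely many solutions $x(\epsilon)$ in complex Puiseux series, all nondegenerate. Let $n_i$ count those which have no negative exponents and satisfy $h(x(0))=y_i$. Applying the automorphism to the coefficients shows that $n_1=n_2$. By complex conjugation, $n_i$ has the parity of the number of real series which it counts.

A real series without negative exponents tends to an equilibrium, whose output is $F(u_i)$. For $i=2$, then, no real series is counted, and $n_2$ is even. For $i=1$ all such series are counted. For small $\epsilon>0$ they give the real solutions in a large ball, on which $f(\cdot,u_1)$ has degree $\pm1$ by lemma 1. So $n_1$ is odd, a contradiction. ∎

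For example, $u^{1/3}$ and $u_1^3/(u_1^2+u_2^2)$ have $\nu=0$, while $|u|$ and $\sqrt{1+u^2}$ do not.

## Linear Programming

The construction in lemma 3 spends a factor of two on every comparison. For piecewise linear functions this is wasteful. One factor suffices to locate a number within an entire list which is already sorted.

**Theorem 3:** If $F:\mathbf R^m\to\mathbf R^p$ is continuous, and is affine on each of finitely many polyhedra covering $\mathbf R^m$, then $\nu(F)\le m$.

**Proof:** We construct a presentation of degree $2^m$ over every ball, by induction on $m$. For $m=0$ take $G=z$.

For $m\ge1$, $F$ is affine on the cells of a nonempty finite arrangement of hyperplanes. Write $u=(u',v)$ with $v$ a scalar. After a rotation every hyperplane has the form $v=\ell_j(u')$, $1\le j\le n$. Let $b_1\le\dots\le b_n$ be the numbers $\ell_j(u')$ in order, and put $b_0=b_1-1$ and $b_{n+1}=b_n+1$.

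The $b_i$ and the values $F(u',b_i)$ together form a continuous piecewise linear function of $u'$. By induction this function has a presentation of degree $2^{m-1}$. Append the equation $-g=0$ from lemma 2, which has degree one by (3). On the new zero set, all the $b_i$ and $F(u',b_i)$ are among the coordinates.

Now put

$$q_0=b_1-v\quad;\quad q_i=(v-b_i)(b_{i+1}-v),\ \ 0<i<n\quad;\quad q_n=v-b_n,$$

$$A(s)=\prod_{i\ \rm even}(s^2-q_i)\quad;\quad B(t)=\prod_{i\ \rm odd}(t^2-q_i).$$

Each $b_j$, $1\le j\le n$, occurs in one $q_i$ of each parity. Each $-q_i$ is a product of factors $v-b_j$, except that $-q_n$ carries an extra minus sign. Hence $A(0)+B(0)=0$. Append the two equations

$$A(s)-B(t)+B(0)=0\quad;\quad st=0.\qquad(4)$$

The first left-hand side equals $A(s)$ on the $s$-axis and $-B(t)$ on the $t$-axis. On a large circle the pair is therefore linearly homotopic, without zeros, to $(s^2-t^2,\ st)$. This has degree two, so the total degree is $2^m$.

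The zero set is the union of the algebraic pieces $\{t=0,\ s^2=q_i\}$ for $i$ even and $\{s=0,\ t^2=q_i\}$ for $i$ odd. On piece $i$ we have $q_i\ge0$. This places $v$ in $[b_i,b_{i+1}]$, or in the corresponding half-line if $i=0$ or $i=n$, and $F(u',\cdot)$ is affine there. Where $b_i=b_{i+1}$ we have $F(u)=F(u',b_i)$. Elsewhere linear interpolation expresses $F(u)$ as a rational function of the coordinates without poles. So the zero set determines $F$. ∎

The lower bounds rest on a counting lemma.

**Lemma 8:** Let $Y$ be a real analytic manifold of dimension $D$. Let $\phi:Y\to\mathbf R^D$ be an analytic map under which some closed ball about $0$ has compact preimage, and let $J$ and $e$ be analytic functions on $Y$. Let $w_0,w_1,\dots,w_D$ be positive and linearly independent over $\mathbf Q$. Then for small $\tau>0$ the set

$$\Sigma_\tau=\{\,|\phi_i|=\tau^{w_i},\ 1\le i\le D\,\}$$

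is finite and consists of regular points of $\phi$. The sum of $\operatorname{sign}J$ over those of its points at which $|e|<\tau^{w_0}$ is divisible by $2^D$.

**Proof:** We may take $Y$ connected and assume that no $\phi_i$ vanishes identically. Let $\Psi$ be the product of those of the functions $\phi_i,J,e$ which are not identically zero. We use resolution of singularities [17] over a neighborhood of the compact preimage. It gives a proper analytic map from a manifold onto this neighborhood, which is an isomorphism off $\{\Psi=0\}$. After pulling back, each factor of $\Psi$ is locally a monomial in the coordinates times a nonvanishing function.

At a point over $\phi=0$ write $\phi_i=\epsilon_i(z)\prod_jz_j^{B_{ij}}$ with $\epsilon_i\ne0$. If the integer matrix $B$ is singular, take an integer vector $c\ne0$ with $c^TB=0$. Then $\prod|\phi_i|^{c_i}$ is bounded away from zero and infinity near the point. On $\Sigma_\tau$ it is a nonzero power of $\tau$, so a small chart misses $\Sigma_\tau$ for small $\tau$.

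If $B$ is nonsingular, replace $z_j$ by $z_j\prod_i|\epsilon_i|^{(B^{-1})_{ji}}$, which makes every $\epsilon_i$ equal to $\pm1$. The equations of $\Sigma_\tau$ become $|z_j|=\tau^{\alpha_j}$, where $\alpha=B^{-1}(w_1,\dots,w_D)^T$ has no zero entry. If some $\alpha_j$ is negative, the chart again misses $\Sigma_\tau$. Otherwise it contains a cluster of $2^D$ points, one in each orthant, tending to its center. At these points $\Psi\ne0$ and $\phi$ is regular.

Finitely many charts with distinct centers cover the fiber over $0$. So for small $\tau$ the set $\Sigma_\tau$ is a disjoint union of clusters. On a cluster, $|e|$ is zero or is comparable to one power of $\tau$, whose exponent is a rational combination of $w_1,\dots,w_D$. Thus $|e|<\tau^{w_0}$ holds at all of its points or at none. The sum of the signs of a monomial over the orthants is $0$ or $2^D$, and the lemma follows. ∎

We apply the lemma as follows. Let (1) be analytic, with input $t\in U\subset\mathbf R^r$, and suppose that its equilibria lie in a compact subset of $\{|z|<R\}$. Put

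$$Y=\{(x,t,a)\mid f(x,t)=\Pi_xa\}\quad;\quad\phi=(t,a),\qquad(5)$$

where $|z|<R$, $t$ is interior to $U$, and $a\in\mathbf R^d$. This is an analytic manifold of dimension $r+d$, and small closed balls have compact preimages. Let $J$ be the determinant of the linearization of the field $\Pi a-f$ at its zero $x$. It is nonzero exactly at the regular points of $\phi$.

**Theorem 4:** Let $Q\subset\mathbf R^r$ be a convex polytope with nonempty interior, and let $F(c)=\max_{q\in Q}\langle c,q\rangle$. Then $\nu(F)=r$. Moreover, if a real analytic system on $M\times\mathbf R^k$ computes $F$ on some $U$, then $2^r$ divides $\chi(M)$.

**Proof:** By theorems 1 and 3 it is enough to prove the last statement. Indeed, it forces $\nu\ge r$ when we take $M$ to be a product of $\nu$ two-spheres.

Fix a vertex $q_0$. The costs for which it is optimal form a polyhedral cone $C$ which has interior and contains no line. Choose $e_1,\dots,e_r\in C$ successively, so that $e_j$ spans an extreme ray of the image of $C$ modulo $e_1,\dots,e_{j-1}$. Each of these images is again a closed cone containing no line. Write $c=\sum t_ie_i$ and take $t_i=\pm\tau^{w_i}$, with $w_1<\dots<w_r$.

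If all signs are positive, $c\in C$. If $t_j$ is the first negative entry, then modulo $e_1,\dots,e_{j-1}$ the direction of $c$ tends to that of $-e_j$, so $c\notin C$ for small $\tau$. In that case $F(c)-\langle c,q_0\rangle$ is positive. Being the maximum of finitely many linear combinations of the $\tau^{w_i}$, it is at least a positive constant times $\tau^{w_r}$.

Use (5) with $e=h(x)-\langle c,q_0\rangle$. By lemma 1 and (2) we have $|h-F(c)|=O(|a|^\beta)$ on $Y$, for some $\beta>0$. Choose independent weights with $w_0>w_r$ and with $\beta w_j>w_0$ for $j>r$. For small $\tau$, the points of $\Sigma_\tau$ with $|e|<\tau^{w_0}$ are exactly those at which every $t_i$ is positive. By lemma 1, each of the $2^d$ choices of signs for $a$ contributes $\chi(M)$ to the sum of $\operatorname{sign}J$. By lemma 8, $2^{r+d}$ divides $2^d\chi(M)$. ∎

## The Sorter

**Theorem 5:** The maximum and the sorted rearrangement of $n\ge2$ numbers both have $\nu=n-1$. For any $M$ and $U$ the following are equivalent.

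(a) Some polynomial system on some $M\times\mathbf R^k$ computes the sorted list on $U$.

(b) Some real analytic system on some $M\times\mathbf R^k$ computes the maximum on $U$.

(c) $2^{n-1}$ divides $\chi(M)$.

**Proof:** Up to adding $u_n$, both functions are piecewise linear in the $n-1$ differences $u_i-u_n$. Theorem 3 gives $\nu\le n-1$, so (c) implies (a). Clearly (a) implies (b). When $u_n=0$, the maximum is the optimal value over the simplex spanned by $0$ and the unit vectors of $\mathbf R^{n-1}$. Theorem 4 now shows that (b) implies (c), and that $\nu\ge n-1$. ∎

One can avoid this obstruction by tolerating exceptional initial states. The number $2^{n-1}$ then reappears as a count of equilibria, with no assumption about convergence.

**Theorem 6:** Let $n\ge2$, and let (1) be a real analytic system whose equilibria, for $u\in U\subset\mathbf R^n$, lie in a compact set. Suppose that whenever the entries of $u$ are distinct, every equilibrium has nonsingular linearization and at least one has the sorted list as its output. Then for some $u$ with distinct entries there are at least $2^{n-1}$ equilibria.

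Conversely, for every $U$ there is a polynomial system on $S^1\times\mathbf R^n$ which computes the sorted list on $U$. It has exactly $2^{n-1}$ equilibria, all hyperbolic, whenever $u\in U$ has distinct entries.

**Proof:** Put $r=n-1$ and $u=(t_1,\dots,t_r,0)$, where $t_i=\pm\tau^{w_i}$ and $w_1<\dots<w_r$. For small $\tau$ the entries differ by at least $\frac12\tau^{w_r}$. The $2^r$ choices of signs are sorted by $2^r$ different permutations $\pi$.

On the manifold (5), $|J|+|a|$ vanishes only where $\prod_{i<j}(u_i-u_j)$ does. By (2), for small $a$ and $\tau$ we have $|J|+|a|\ge\tau^N$ at these inputs, for some $N$. Choose $w_0>2w_r$, and choose the weights of $a$ larger than $N+w_0$. As the perturbation moves along the segment from $0$ to $a$, all zeros of the perturbed field satisfy $|J|\ge\frac12\tau^N$. Their number is therefore constant, and each moves by $O(|a|\tau^{-N})=o(\tau^{w_0})$.

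For each of the $2^r$ permutations apply lemma 8, with $e=|h-\pi u|^2$ and with the constant $1$ in place of $J$. The set being counted contains the continuation of a correct equilibrium, so it has at least $2^{r+d}$ points. The sets for different $\pi$ are disjoint because $w_0>2w_r$. Thus $\Sigma_\tau$ has at least $2^r2^{r+d}$ points, spread over $2^{r+d}$ choices of signs. For one choice the perturbed field has at least $2^r$ zeros, and hence so does $f(\cdot,u)$.

For the converse we use polynomials which are essentially those of Pecker [11]. Let $p_0(\rho)=\rho$ and

$$p_j(\rho;g_1,\dots,g_j)=p_{j-1}(\rho^2-\sigma;\ a_2,\dots,a_j),$$

where $\sigma=\sum g_i$ and $a_i=g_i(g_1+\dots+g_{i-1})$. We claim that $p_j$ has a real root exactly when all $g_i\ge0$, that its real roots satisfy $\rho^2\le2\sigma$, and that it has $2^j$ distinct real roots when all $g_i>0$.

By induction, $p_{j-1}$ has a real root $s$ exactly when all $a_i\ge0$, that is, when no two $g_i$ have opposite signs. In that case $s^2\le2\sum a_i=\sigma^2-\sum g_i^2$. So $|s|<|\sigma|$ unless all $g_i$ vanish, and the claim follows from $\rho^2=\sigma+s$.

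Let $g_\pi$ be the vector of successive differences of $\pi u$. With $\rho=\tan(\theta/2)$, put

$$T_\pi=p_{n-1}(\rho-c_\pi;\ g_\pi)\big/(1+\rho^2)^{2^{n-2}}.$$

This is a polynomial in $\cos\theta$, $\sin\theta$ and $u$, equal to one at $\rho=\infty$. Choose the constants $c_\pi$ so far apart that no two $T_\pi$ vanish together for $u\in U$. The system is

$$\dot\theta=\prod_\pi T_\pi\quad;\quad\dot y=\sum_\pi\Big(\prod_{\pi'\ne\pi}T_{\pi'}^2\Big)(\pi u-y).$$

The first equation always has an equilibrium, so $\theta$ converges to a zero of some $T_\pi$. For that $\pi$ the list $\pi u$ is sorted, and the second equation gives $y\to\pi u$. When the entries are distinct, just one $T_\pi$ has zeros. It has $2^{n-1}$ of them, all simple. ∎

## Relationship with the Double Bracket Equation

Take $N=\operatorname{diag}(u)$ in $\dot H=[H,[H,N]]$ and give $H$ the eigenvalues $1,\dots,n$. As outputs take the traces of $N$ against the spectral projections of $H$. By the results of [1], this system has $n!$ equilibria for inputs with distinct entries and satisfies the hypotheses of theorem 6. Exponentially many equilibria are thus unavoidable for a system of this kind, although $n!$ is more than is needed.

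The flow comes from one on $SO(n)$, whose Euler characteristic is zero for $n\ge2$. By theorem 1, other polynomial systems over the same manifold sort lists, evaluate linear programs and find the ordered eigenvalues of a symmetric matrix with no exceptional initial states. By theorems 4 and 5, no analytic system on a Euclidean space does any of these things in the sense defined here.

Theorem 1 is an existence theorem. It gives no useful bounds on dimension, degree or settling time, and the equilibria which it produces are in general not isolated. We have also left open the value of $\nu$ for the eigenvalues of a symmetric $n$ by $n$ matrix. Restriction to diagonal matrices shows that it is at least $n-1$.

## Appendix

Here we prove lemmas 2 and 6. Both use the following form of the primitive element theorem.

**Lemma A:** Let $E\subset\mathbf R^d\times U$ be a nonempty algebraic set, and let $Z\subset\mathbf R^l\times E$ be algebraic with finite nonempty fibers $Z_v$. There are a polynomial $b\ge0$, not identically zero on $E$, a basis $\ell_1,\dots,\ell_l$ of $\mathbf R^l$, and monic polynomials $T_i(\tau,v)$ with coefficients in $\mathbf R[v,1/b]$, having the following property. For $v\in E$ with $b(v)>0$, the roots of $T_i$ are simple, and $w\mapsto\langle\ell_i,w\rangle$ maps $Z_v$ bijectively onto the real roots. The inverse map is polynomial in $\tau$, $v$ and $1/b$.

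**Proof:** Let $Y$ be an irreducible component of the Zariski closure of $E$. Let $I$ be the ideal of the part of $Z$ lying over $Y$. That part has the dimension of $Y$. So on passing to the function field of $Y$, the ring $\mathbf R[w,v]/I$ becomes a reduced algebra of finite dimension. Any sufficiently general real linear form in $w$ generates it. Choose a basis of such forms and let $T_i$ be their minimal polynomials. Take for $b$ a square, not identically zero on $Y$, which clears all denominators and vanishes on the discriminant loci and on the other components. ∎

**Proof of lemma 2:** *Construction of $\xi$.* Embed the space of the variables $(x,y)$ in a sphere by inverse stereographic projection, and let $A$ be the product of this sphere with $U$. The set $\{(x,u,F(u))\mid(x,u)\in E\}$ becomes a compact constructible subset $\Gamma$ of the compact algebraic set $A$. It is enough to find a continuous map on $\Gamma$ with algebraic graph. Its components, placed after $F(u)$, will make up $\xi$.

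Since $\Gamma$ is constructible, there are algebraic sets $A=A_0\supset A_1\supset\dots\supset A_J=\emptyset$ such that each $A_j\setminus A_{j+1}$ is contained in $\Gamma$ or disjoint from it. We make $\Gamma\cap A_j$ algebraic by descending induction on $j$. At each step we may shrink $U$ slightly, replace $A$ by the algebraic graph of a continuous map on $A$, and lift all the sets to this graph. Only the case $A_j\setminus A_{j+1}\subset\Gamma$ needs attention.

Let $a$, $b$, $q$ be equations for $A_j$, $A_{j+1}$, $\Gamma\cap A_{j+1}$ respectively. On the compact set $\Gamma\cap A_j$, $b=0$ implies $q=0$. By (2) we may replace $q$ by a multiple of a power of itself so that $q\le b$ there. On the compact set $\{q\ge2b\}\subset A$, $a=0$ then implies $b=0$, so $b^N\le C_1a$ on that set. For large $C$ it follows that

$$\varphi=\frac{q\,b^{N+1}}{b^{N+1}+Ca}$$

satisfies $0\le\varphi\le2b$ throughout $A\setminus A_{j+1}$.

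Thus $5b^2-\varphi^2$ is strictly positive on $A\setminus A_{j+1}$. Let $e$ be its product with $(b^{N+1}+Ca)^2$, and write $U=\{\beta\ge0\}$ with $\beta=R^2-|u|^2$. The Positivstellensatz [12, section 4.4] gives $se=b^{2L}+s'$ on $A$, where $s$ and $s'$ are each a sum of squares plus $\beta$ times a sum of squares. Off $A_{j+1}$ we have $s>0$ and $e=s(b^{2L}+s')/s^2$. Hence

$$\varphi^2+\sum\alpha_i^2+\beta\sum\gamma_i^2=5b^2,\qquad(6)$$

with $\alpha_i$ and $\gamma_i$ rational functions having no poles on $A\setminus A_{j+1}$.

Shrink $U$, so that $\beta$ is bounded away from zero. By (6), the functions $\varphi,\alpha_i,\gamma_i$ extend continuously by zero over $A_{j+1}$. Their joint graph is algebraic. It is cut out over $A$ by (6) together with their defining equations, cleared of denominators and multiplied by $b$. On this graph, $\Gamma\cap A_j$ is the algebraic set $\{a=0,\ \varphi=q\}$. This completes the induction.

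*Construction of $g$.* Let $Z$ be the graph of $\xi$, with equation $P$. We use induction on the algebraic set $E$, the empty set being trivial. In lemma A each $T_i$ now has just one real root, $\langle\ell_i,\xi\rangle$, and it is simple. So $T_i$ has the sign of $\tau-\langle\ell_i,\xi\rangle$. For large $L_0$,

$$g_0=-b^{L_0}\sum_iT_i(\langle\ell_i,w\rangle,v)\,\ell_i$$

is a polynomial which satisfies (3) where $b>0$ and vanishes where $b=0$. By induction some polynomial $g_1$ satisfies (3) on $E\cap\{b=0\}$.

Put $\delta_i=\langle g_i,\xi-w\rangle$, so that $\delta_0\ge0$ on $\mathbf R^l\times E$. On the closed subset $\{\delta_1\le0\}$ the function $\delta_0$ vanishes only on $Z$. By (2), and because $\delta_1$ grows at most polynomially,

$$P^N|\delta_1|\le C(1+|w|^2)^L\delta_0$$

on that subset. It follows that $g=P^Ng_1+2C(1+|w|^2)^Lg_0$ satisfies (3) on all of $E$. ∎

**Proof of lemma 6:** Let $Z$ be the zero set constructed in lemma 3. It is compact and algebraic, has finite nonempty fibers over $U$, and determines $F$. We prove the lemma with $u$ restricted to an algebraic set $E\subset U$, by induction on $E$. For empty $E$ take $T=\rho$.

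Apply lemma A to the part of $Z$ over $E$, and let $n$ be the degree of $T_1$. If $\delta$ is a high power of $b$, then $\tilde T(\tau,u)=\delta^nT_1(\tau/\delta,u)$ is a monic polynomial which reduces to $\tau^n$ where $\delta=0$. For $u\in E$ with $\delta>0$, its real roots are the numbers $\delta\langle\ell_1,z\rangle$ with $z\in Z_u$. They lie in $[-B\delta,B\delta]$ for a constant $B$.

By induction there is a polynomial $T'$ which serves for $E'=E\cap\{\delta=0\}$. Since $T'$ is monic, $\mu(u)=\min_\rho T'(\rho,u)^2$ is continuous and semialgebraic. It vanishes on $E'$, so by (2) we have $\mu^N\le C\delta$ on $E$. Put

$$T(\rho,u)=\tilde T\big(T'(\rho,u)^{2N}-(B+C)\delta,\ u\big).$$

This is monic in $\rho$. Over $E'$ it is a power of $T'$. Over $E\setminus E'$ the first argument takes every value in $[-B\delta,\infty)$, so $T$ has a real root. There the inverse map of lemma A takes the zero set of $T$ into $Z$ by a rational map without poles. Both parts of the zero set therefore determine $F$. ∎
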